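# Sharp variance bounds and shortest confidence intervals for stepped wedge cluster randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stepped wedge cluster randomized experiment (SW-CRE), the randomization variance of an average treatment effect estimator contains an inestimable term, the variance of the cluster-level effects. Existing design-based intervals discard it. We determine how much the trial reveals about this term and what that information is worth. Given the observable second moments, its identified set is an interval whose endpoints come from two shortest-path problems. The width of this interval equals the smallest variance that can be reported after optimizing both the linear estimator and the allocation of clusters to sequences. For Gaussian limiting populations, no randomization scheme and no confidence interval of any form does better. For an arbitrary bounded population and a given allocation, we find the shortest length of an asymptotically valid confidence interval and construct an interval that attains it.

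## 1 Introduction

Stepped wedge cluster randomized experiments (SW-CREs) move clusters from control to treatment in a random order, and are usually analyzed with mixed models (Hussey and Hughes, 2007). Chen and Li (2025a) developed a finite population alternative. The potential outcomes are fixed, the estimand is a weighted average treatment effect, and four analysis of covariance (ANCOVA) estimators are consistent whether or not their working models hold.

That theory does not say how short a valid confidence interval can be. The randomization variance is an estimable sum minus the variance $\nu$ of the cluster-level treatment effects. Following Neyman (1923), Chen and Li (2025a) discard the second term, as does their later theory for dynamic effects (Chen and Li, 2025b). Yet most clusters in an SW-CRE are observed under both conditions, so the trial carries information about $\nu$ that a parallel-arm trial lacks. Two questions follow: how much of $\nu$ is identified, and what is the best interval that the data support?

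In this article, we answer both questions and show that they have a common answer. First, we obtain the identified set $[\underline\nu_{\rm lin},\overline\nu_{\rm lin}]$ of $\nu$ given the observable second moments. Second, we prove the identity

$$
\text{smallest reportable variance}=\frac{\overline\nu_{\rm lin}-\underline\nu_{\rm lin}}{I},
$$

where $I$ is the number of clusters and the minimum is over linear estimators and allocations. Thus the uncertainty about the *average* effect equals the part of the *heterogeneity* that the trial cannot identify. This identity relies on the one-way rollout and fails in general for crossover designs. Third, we prove a lower bound on the length of every asymptotically valid interval, with no restriction on its form, and attain the bound.

Our work continues the literature on variance bounds in randomized experiments. Robins (1988) and Aronow, Green and Lee (2014) obtained sharp bounds for two arms. Gao, Ge and Qian (2024) treated several arms by multi-marginal transport. In those settings the arms share no potential outcomes, whereas adjacent stepped wedge sequences share all but one. Harshaw, Middleton and Sävje (2021) optimize quadratic bounds for a given estimator by convex programming, and Park and Wager (2026) develop conservative jackknife estimators. For staggered designs, Roth and Sant'Anna (2023) and Lyu and Wang (2026) improve precision within classes of estimators. To our knowledge, these works contain neither the identity above nor a lower bound for all intervals.

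Several of our tools are borrowed. The gluing and completion of overlapping marginals are due to Vorob'ev (1962) and Grone et al. (1984). The shortest-path formula parallels the maximum reach theorem for hinged chains of Borcea and Streinu (2011). The allocation step is Elfving's (1952) argument, in the form given by Sagnol (2011). The quantity $\mathcal E(p)$ below is an efficiency bound of the kind studied for data missing by design (Robins, Rotnitzky and Zhao, 1994; Berrett, 2024). Securing validity through estimated dual solutions follows Ji, Lei and Spector (2023).

Section 2 introduces the framework. Section 3 states the results, Section 4 gives a closed-form illustration, and Section 5 concludes. Proofs are in the Appendices.

## 2 Notation and Estimands

### 2.1 Assumptions for stepped wedge designs

There are $I$ clusters and $J$ rollout periods. Cluster $i$ adopts the treatment in period $A_i\in\{1,\dots,J+1\}$, and its status in period $j$ is $Z_{ij}=\mathbb I\{A_i\le j\}$. The clusters with $A_i=a$ form sequence $a$. We use the assumptions of Chen and Li (2025a).

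**Assumption 1 (Two potential outcomes).** There is no interference between clusters, no anticipation, and no effect of treatment duration. Individual $k$ in cluster-period $(i,j)$ has fixed potential outcomes $Y_{ijk}(1)$ and $Y_{ijk}(0)$, and $Y_{ijk}(Z_{ij})$ is observed.

**Assumption 2 (Randomization).** The assignment is uniform over all allocations with $I^a$ clusters in sequence $a$. As $I\to\infty$, $J$ is fixed and $I^a/I\to p_a>0$.

### 2.2 Causal estimands and identified sets

For prespecified individual weights $w_{ijk}\ge0$, define

$$
T_{ij}(z)=\frac{I\sum_k w_{ijk}Y_{ijk}(z)}{\sum_{i',j',k}w_{i'j'k}},\qquad T_i(z)=\sum_{j=1}^J T_{ij}(z),\qquad \Delta_i=T_i(1)-T_i(0).
$$

The estimand is $\tau=I^{-1}\sum_i\Delta_i$. Suitable weights give the individual-, period- and cell-average effects of Chen and Li (2025a).

Let $X_i$ collect variables observed in every sequence. These may include covariates, cluster-period weights, and the pre- and post-rollout outcomes. Put

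$$
W_i=\big(X_i,\;T_{i1}(1),\dots,T_{iJ}(1),\;T_{i1}(0),\dots,T_{iJ}(0)\big)\in\mathbb R^d .
$$

A *population* is an arbitrary array $W_1,\dots,W_I$, and procedures may use its observed entries. Further cluster-period summaries can be appended to $W_i$ without changing any argument.

Sequence $a$ reveals the *window* $W^a$, consisting of $X$, the $T_j(1)$ with $j\ge a$, and the $T_j(0)$ with $j<a$. Let $O_a$ be its set of coordinates and let $H_a=O_a\cap O_{a+1}$. Because the rollout is one-way, each coordinate belongs to consecutive windows. Hence

$$
(O_1\cup\dots\cup O_a)\cap(O_{a+1}\cup\dots\cup O_{J+1})=H_a. \tag{1}
$$

We say that populations *converge to* a law $P$ if their empirical laws converge weakly to $P$ and their second moments converge. Write $\Sigma$ for the covariance matrix of $P$, $\Sigma_a$ for its block on $O_a$, $\sigma_z^2=\operatorname{var}T(z)$, and $\nu=\operatorname{var}\Delta$.

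The trial identifies only the window laws. Let $\mathcal Q(P)$ be the set of laws that share them with $P$, and let $\underline\nu$ and $\overline\nu$ be the infimum and supremum of $\operatorname{var}\Delta$ over $\mathcal Q(P)$. A *completion* of $\Sigma$ is a positive semidefinite matrix with the same blocks $\Sigma_a$. Let $\underline\nu_{\rm lin}$ and $\overline\nu_{\rm lin}$ be the extreme values of $\operatorname{var}\Delta$ over completions.

## 3 Point and interval estimation with paths

### 3.1 Estimator formulation

A *path* from $T(1)$ to $T(0)$ is a sequence $g_0=T(1),g_1,\dots,g_J,g_{J+1}=T(0)$, where $g_a$ is a function of the coordinates in $H_a$ for $1\le a\le J$. It is *linear* if these functions are linear. The increment $f_a=g_{a-1}-g_a$ is observed in sequence $a$, and $\sum_af_a=\Delta$. Each path gives an estimator

$$
\widehat\tau(g)=\sum_{a=1}^{J+1}\frac1{I^a}\sum_{i:A_i=a}f_a(W_i).
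$$

Regard $f_a(W_i)$ as the potential outcome under arm $a$. By Neyman's formula (Li and Ding, 2017, Theorem 3), $\widehat\tau(g)$ is unbiased and

$$
\operatorname{var}\widehat\tau(g)=\sum_a\frac{S^2(f_a)}{I^a}-\frac{S^2(\Delta)}{I}, \tag{2}
$$

where $S^2$ is the finite population variance with divisor $I-1$.

Define

$$
\mathcal E(p)=\inf_g\sum_a\frac{\operatorname{var}f_a}{p_a},
$$

with the infimum over square-integrable paths. Define $\mathcal E_{\rm lin}(p)$ likewise over linear paths. The variances of interest are

$$
V(p)=\mathcal E(p)-\underline\nu,\qquad V_{\rm lin}(p)=\mathcal E_{\rm lin}(p)-\underline\nu_{\rm lin}.
$$

By (2), $V_{\rm lin}(p)$ is the smallest limiting variance that can be reported for a linear path estimator while remaining conservative under every completion.

Finally, the *length* of a path is $\sum_a\operatorname{sd}(f_a)$. Let $\ell_-$ be the least length of a linear path from $T(1)$ to $T(0)$. Let $\ell_+$ be the least length of a linear path from $T(1)$ to $-T(0)$. Both depend only on the blocks $\Sigma_a$, and each is a second-order cone program with $J+1$ cones.

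### 3.2 Theoretical properties

**Theorem 1.** *Let $P$ have finite second moments.*

*(a) The values of $\operatorname{var}\Delta$ over all completions form the interval with endpoints*

$$
\underline\nu_{\rm lin}=2\sigma_1^2+2\sigma_0^2-\ell_+^2,\qquad \overline\nu_{\rm lin}=\ell_-^2 .
$$

*(b) The best allocation satisfies*

$$
\inf_p V_{\rm lin}(p)=\overline\nu_{\rm lin}-\underline\nu_{\rm lin}. \tag{3}
$$

*The infimum is approached by making $p_a$ proportional to $\operatorname{sd}(f_a)$ along a shortest path from $T(1)$ to $T(0)$.*

*(c) For every allocation, $\overline\nu-\underline\nu\le V(p)\le V_{\rm lin}(p)$. If the window laws are Gaussian, then $\underline\nu=\underline\nu_{\rm lin}$, $\overline\nu=\overline\nu_{\rm lin}$ and $V(p)=V_{\rm lin}(p)$.*

Identity (3) has two consequences. First, let $[\underline\varrho,\overline\varrho]$ be the set of correlations between $T(1)$ and $T(0)$ allowed by the completions. The right side of (3) is $2\sigma_1\sigma_0(\overline\varrho-\underline\varrho)$. A parallel-arm trial without covariates leaves all of $[-1,1]$ and gives $4\sigma_1\sigma_0$. The variance ratio of the two designs is therefore the fraction of $[-1,1]$ that the stepped wedge fails to exclude.

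Second, with the best estimator and allocation, the true limiting variance is $\overline\nu_{\rm lin}-\nu$. Over completions, it takes every value between zero and the reported variance. So when the trial is designed and analyzed optimally, its second moments never rule out a true variance of zero.

**Remark 1.** Identity (3) can fail when clusters switch in both directions. Consider two periods and all four treatment sequences. Give $x_z=T_1(z)$ and $y_z=T_2(z)$ unit variances. Let $\operatorname{cov}(x_z,y_{z'})=2^{-1/2}$, except that $\operatorname{cov}(x_0,y_0)=-2^{-1/2}$. This is the configuration of Tsirelson (1980).

With $t=\operatorname{cov}(x_1,x_0)$, the variances of $x_1+x_0-\sqrt2y_1$ and $x_1-x_0-\sqrt2y_0$ are $2t$ and $-2t$. Both must vanish, so $\nu=4-2\sqrt2$ is point identified.

Every window has smallest eigenvalue $1-2^{-1/2}$. Hence a linear function of a window has standard deviation at least $\{(1-2^{-1/2})/2\}^{1/2}$ times the sum of its absolute coefficients. In any linear decomposition of $\Delta$, these sums add to at least 4, so $\sum_a\operatorname{var}(f_a)/p_a\ge8-4\sqrt2$. The reportable variance is thus at least $4-2\sqrt2$, although the identified set has width zero.

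We now turn to arbitrary intervals. Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the upper $\alpha/2$ normal quantile. Say that an interval $C_I$ *achieves length $L$ at $P$* if, along every sequence of populations converging to a law in $\mathcal Q(P)$,

$$
\liminf_I\mathbb P(\tau\in C_I)\ge1-\alpha,\qquad \mathbb P\big(\sqrt I\,|C_I|>L\big)\to0 .
$$

The interval may be tailored to $P$ and need not be of Wald form.

**Theorem 2.** *Let Assumption 1 hold, and suppose that an interval achieves length $L$ at $P$.*

*(a) Under Assumption 2, $L\ge2z_\alpha\sqrt{V(p)}$.*

*(b) Suppose that the window laws of $P$ are nonsingular Gaussian. Replace Assumption 2 by any scheme that chooses the clusters crossing over in each period from the data observed so far and external randomization. Then $L\ge2z_\alpha\sqrt{\overline\nu-\underline\nu}$.*

Part (b) covers stratified, covariate-constrained and response-adaptive rollouts.

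### 3.3 Variance estimation

The bound $V_{\rm lin}(p)$ has a direct plug-in estimator. Estimate each $\Sigma_a$ by the sample covariance matrix in sequence $a$. These estimates need not agree on their overlaps. Then proceed as follows.

1. Minimize $\sum_a(I/I^a)\widehat{\operatorname{var}}(f_a)$ over linear paths. Call the minimizer $\widehat g$ and the minimum $\widehat{\mathcal E}$.
2. Minimize $\sum_a\widehat{\operatorname{sd}}(f_a)$ over linear paths from $T(1)$ to $-T(0)$. Call the minimum $\widehat\ell_+$.
3. Estimate $\sigma_1^2$ from sequence 1 and $\sigma_0^2$ from sequence $J+1$. With $x_+=\max(x,0)$, report

$$
\widehat\tau(\widehat g)\pm z_\alpha\sqrt{\widehat V/I},\qquad \widehat V=\Big\{\widehat{\mathcal E}-\big(2\widehat\sigma_1^2+2\widehat\sigma_0^2-\widehat\ell_+^{\,2}\big)_+\Big\}_+ . \tag{4}
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) If the populations converge to any law $P$ with nonsingular blocks $\Sigma_a$, then $\widehat V\to V_{\rm lin}(p)>0$ in probability, and (4) has asymptotic coverage at least $1-\alpha$.*

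*(b) Let $\mathcal K\subset\mathbb R^d$ be a compact box. There is a single interval whose asymptotic coverage is at least $1-\alpha$ uniformly over populations in $\mathcal K$, and which achieves every length $L>2z_\alpha\sqrt{V(p)}$ at every law $P$ on $\mathcal K$.*

Theorems 2 and 3 together determine the optimum. For bounded populations, the shortest valid interval has length $2z_\alpha\sqrt{V(p)/I}$ to first order. For nonsingular Gaussian windows, (4) is already shortest. In that case, the infimum over all rollout schemes and all intervals is $2z_\alpha\sqrt{(\overline\nu-\underline\nu)/I}$.

Interval (4) is asymptotically no longer than any of the four ANCOVA intervals, provided $X$ contains the cluster-period weights and weighted covariate totals. The limiting variance in Theorem 1 of Chen and Li (2025a) has the form

$$
\sum_a\frac{\operatorname{var}\widetilde f_a}{p_a}-\operatorname{var}(\Delta-k).
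$$

Here $\widetilde f_a$ is linear in $W^a$, $k$ is linear in $X$, and $\sum_a\widetilde f_a=\Delta-k$. Their design-based (DB) estimator targets the first sum. The functions $f_a=\widetilde f_a+p_ak$ are the increments of a linear path, and the display equals $\sum_a\operatorname{var}(f_a)/p_a-\operatorname{var}\Delta$. At a completion attaining $\underline\nu_{\rm lin}$, this is at least $V_{\rm lin}(p)$. Hence so is the DB limit.

**Remark 2.** With few clusters, the paths can be taken from a working covariance model. Fix a path with increments $f_a$, a path to $-T(0)$ with increments $f_a^+$, and positive numbers $r_a$ summing to one. Let $s_a^2$ denote sample variance in sequence $a$, with all $I^a\ge2$. Then

$$
\sum_a\frac{s_a^2(f_a)}{I^a}-\frac1I\Big[2s_1^2\{T(1)\}+2s_{J+1}^2\{T(0)\}-\sum_a\frac{s_a^2(f_a^+)}{r_a}\Big]
$$

has expectation at least $\operatorname{var}\widehat\tau(g)$ in every finite population. This follows from (2), the parallelogram law, and $S^2\{T(1)+T(0)\}\le\sum_aS^2(f_a^+)/r_a$. The working model affects only the tightness of the bound.

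## 4 Numerical illustration

Take $J=2$, no covariates, and the cell-average effect. Let the cell means $\overline Y_j(z)$ have unit variance. Let $\rho$ be their correlation across periods under the same condition. Let $r$ be the correlation of $\overline Y_2(1)$ and $\overline Y_1(0)$, where $0\le r\le\rho<1$. A mixed model with a random treatment effect produces $r<\rho$.

View random variables as vectors. The angles between successive members of $T(1),\overline Y_2(1),\overline Y_1(0),T(0)$ are $\frac12\arccos\rho$, $\arccos r$ and $\frac12\arccos\rho$. The extreme angles between $T(1)$ and $T(0)$ are therefore $\arccos r\mp\arccos\rho$, attained by planar configurations. Since $\sigma_1^2=\sigma_0^2=(1+\rho)/2$, the endpoints of the identified set are

$$
(1+\rho)\Big\{1-\rho r\mp\sqrt{(1-\rho^2)(1-r^2)}\Big\}.
$$

Under equal allocation, symmetry reduces the linear paths to $g_1=\beta\overline Y_2(1)$ and $g_2=\beta\overline Y_1(0)$. The unadjusted estimator has $\beta=1/4$ and DB limit $3(6+4\rho-r)/8$. Optimizing $\beta$ gives

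$$
\mathcal E_{\rm lin}=\frac{3(1+\rho)(3-2r-\rho)}{2(2-r)} .
$$

**Table 1.** Limiting variances multiplied by $I$, evaluated from the formulas above. The DB, $\mathcal E_{\rm lin}$ and $V_{\rm lin}$ columns use equal allocation.

| $\rho$ | $r$ | DB | $\mathcal E_{\rm lin}$ | $\underline\nu_{\rm lin}$ | $V_{\rm lin}$ | Best allocation, (3) |
|---|---|---|---|---|---|---|
| 0.50 | 0.50 | 2.81 | 2.25 | 0 | 2.25 | 2.25 |
| 0.90 | 0.90 | 3.26 | 0.78 | 0 | 0.78 | 0.72 |
| 0.90 | 0 | 3.60 | 2.99 | 1.07 | 1.92 | 1.66 |
| 0.99 | 0.50 | 3.55 | 2.01 | 0.76 | 1.25 | 0.49 |

In the last two rows, the sharp bound removes more than a third of the variance that would otherwise be reported for the efficient estimator. For Gaussian windows, $T(1)$ and $T(0)$ have the same centered law, so a two-arm bound applied to them would remove nothing. As $\rho\to1$, the variance (3) tends to zero while the DB limit stays at least $27/8$. The possible gain is therefore unbounded.

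## 5 Discussion

We have determined the identified set of the inestimable variance term in an SW-CRE and the length of the shortest valid confidence interval. The two are linked by (3). With the best linear estimator and allocation, a stepped wedge gains precision exactly to the extent that it identifies treatment effect heterogeneity.

The results have three limitations. First, optimality is asymptotic with $J$ fixed, and the plug-in interval needs enough clusters to estimate each window covariance. Remark 2 requires only two clusters per sequence, but guarantees only conservativeness in expectation. Second, the interval in Theorem 3(b) establishes attainability and is not intended for small trials. For non-Gaussian populations, the practical interval (4) is valid but may be longer. Third, we have assumed that treatment duration is irrelevant, and have not treated estimands that average duration-specific effects.

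## Appendix A: Proof of Theorem 1

**Lemma A.** *Let $P_a$ be laws on the windows such that $P_a$ and $P_{a+1}$ agree on $H_a$.*

*(i) There is a law $P^M$ with these marginals under which, for each $a$, the two unions in (1) are conditionally independent given $H_a$. If the $P_a$ are Gaussian, so is $P^M$. It is nonsingular if they are.*

*(ii) If square-integrable functions $f_a(W^a)$ satisfy $\sum_af_a=\Delta$ almost surely under $P^M$, they are almost surely the increments of a square-integrable path.*

*Proof.* Draw $W^1$ from $P_1$. For $a=1,\dots,J$, draw the coordinates in $O_{a+1}\setminus H_a$ from their conditional law given $H_a$ under $P_{a+1}$. By (1), these coordinates have not been drawn before, and later draws depend on earlier ones only through $H_a$. This proves (i).

For (ii), put

$$
g_a=T(1)-\sum_{b\le a}f_b=T(0)+\sum_{b>a}f_b .
$$

The two expressions are conditionally independent given $H_a$ and almost surely equal. Their conditional variance is therefore zero, so $g_a$ is a function of $H_a$. ∎

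**Part (a).** Write $T(1)\pm T(0)=c_\pm'W$. Define a seminorm on $\mathbb R^d$ by

$$
N(c)=\inf\Big\{\sum_a(c_a'\Sigma c_a)^{1/2}:\ \sum_ac_a=c,\ c_a\text{ supported on }O_a\Big\}.
$$

By (1) and the telescoping identity above, linear decompositions of $c_\pm'W$ are exactly the increments of linear paths. Thus $N(c_\pm)=\ell_\pm$. The triangle inequality gives $c'\widetilde\Sigma c\le N(c)^2$ for every completion $\widetilde\Sigma$.

To attain this bound, use the Hahn–Banach theorem to choose $\lambda\in\mathbb R^d$ with

$$
\lambda'c=N(c),\qquad |\lambda'x|\le N(x)\ \text{ for all }x. \tag{A1}
$$

If $x$ is supported on $O_a$, then $(\lambda'x)^2\le x'\Sigma x$. So every window block of $\Sigma-\lambda\lambda'$ is positive semidefinite.

Apply Lemma A(i) to the centered Gaussian laws with these blocks. This gives a positive semidefinite matrix $M$ agreeing with $\Sigma-\lambda\lambda'$ on every window. Then $M+\lambda\lambda'$ is a completion, and $c'(M+\lambda\lambda')c\ge N(c)^2$.

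The largest possible variances of $T(1)\pm T(0)$ are therefore $\ell_\pm^2$. Under every completion, these two variances sum to $2\sigma_1^2+2\sigma_0^2$. This gives both endpoints. Intermediate values occur because the completions form a convex set.

**Part (b).** For each path, the Cauchy–Schwarz inequality gives

$$
\inf_p\sum_a\frac{\operatorname{var}f_a}{p_a}=\Big\{\sum_a\operatorname{sd}(f_a)\Big\}^2,
$$

approached when $p_a\propto\operatorname{sd}(f_a)$. Minimizing over linear paths yields $\inf_p\mathcal E_{\rm lin}(p)=\ell_-^2=\overline\nu_{\rm lin}$.

**Part (c).** For every path and every $Q\in\mathcal Q(P)$, we have $\operatorname{var}_Q\Delta\le\sum_a\operatorname{var}(f_a)/p_a$. Hence $\mathcal E(p)\ge\overline\nu$. Also $\mathcal E\le\mathcal E_{\rm lin}$ and $\underline\nu\ge\underline\nu_{\rm lin}$, which proves the inequalities.

Now let the windows be Gaussian. Every completion is the covariance matrix of a Gaussian member of $\mathcal Q(P)$, so the two identified sets coincide. A linear path attaining $\mathcal E_{\rm lin}(p)$ satisfies

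$$
\operatorname{cov}(f_a,u)/p_a=\operatorname{cov}(f_{a+1},u)/p_{a+1}
$$

for every linear function $u$ of $H_a$. The conditional expectations of $f_a$ and $f_{a+1}$ given $H_a$ are affine, so the equation extends to every square-integrable $u$. By convexity, the path also attains $\mathcal E(p)$. ∎

## Appendix B: Proof of Theorem 2

**Reduction to random populations.** Let $\widetilde\tau$ be the midpoint of $C_I$. Suppose that random populations converge in probability to some $Q\in\mathcal Q(P)$, in the 2-Wasserstein distance. Then

$$
\liminf_I\mathbb P\big(\sqrt I\,|\widetilde\tau-\tau|\le L/2\big)\ge1-\alpha . \tag{B1}
$$

Indeed, for each $\epsilon>0$, the probability is at least $1-\alpha-\epsilon$ for all sufficiently large fixed populations sufficiently near $Q$. Otherwise, the exceptions could be embedded in a sequence converging to $Q$, contradicting the definition of achieved length. Averaging gives (B1).

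We will also use two elementary facts. A normal variable with variance $v$ lies in an interval of length $L$ with probability at most $2\Phi\{L/(2\sqrt v)\}-1$. And for $B>0$ and $\iota\ge0$,

$$
\frac{b^2}{\iota+B^{-2}}\ge2b-\iota-B^{-2}. \tag{B2}
$$

**Part (a), step 1: a least favorable direction.** Let $Q$ be a mixture of a member of $\mathcal Q(P)$ and $P^M$, with positive weight on $P^M$. We can make $\nu_Q=\operatorname{var}_Q\Delta$ arbitrarily close to $\underline\nu$. Put $\Delta^\circ=\Delta-E\Delta$.

Let $\mathcal H$ be the space of tuples $\phi=(\phi_a)$ of centered square-integrable window functions, with inner product $\langle\phi,\psi\rangle=\sum_ap_aE(\phi_a\psi_a)$. For centered $s\in L^2(Q)$, define

$$
\mathsf As=\big(E_Q(s\mid W^a)\big)_a .
$$

The adjoint is $\mathsf A^*\phi=\sum_ap_a\phi_a$.

Since $Q$ dominates $P^M$, Lemma A(ii) shows that $\mathsf A^*\phi=\Delta^\circ$ exactly when the $p_a\phi_a$ are the centered increments of a path. The minimum norm solution $\phi^*$ therefore has $\|\phi^*\|^2=\mathcal E(p)$. It is orthogonal to $\ker\mathsf A^*$, so it lies in the closure of the range of $\mathsf A$.

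Put $\psi=\mathsf A\Delta^\circ$, $\chi=\phi^*-\psi$ and $v_1=\nu_Q-\|\psi\|^2$. Since $\langle\phi^*,\psi\rangle=\nu_Q$,

$$
v_1+\|\chi\|^2=\mathcal E(p)-\nu_Q .
$$

Bounded functions are dense, so for any $\epsilon>0$ there is a bounded centered $s$ with $\|\mathsf As-\chi\|^2\le\epsilon$. Put $\iota=\|\mathsf As\|^2$ and

$$
b=E_Q(\Delta^\circ s)-\langle\psi,\mathsf As\rangle=\langle\chi,\mathsf As\rangle .
$$

Then

$$
v_1+2b-\iota\ge\mathcal E(p)-\nu_Q-\epsilon . \tag{B3}
$$

**Step 2: the limiting problem.** For fixed $h\in\mathbb R$ and large $I$, draw the $W_i$ independently from $(1+hs/\sqrt I)Q$. These populations converge in probability to $Q$, so (B1) applies.

Write $E_i$ for conditional expectation under $Q$ given the observed window of cluster $i$. Define

$$
R=\frac1{\sqrt I}\sum_i(\Delta_i-E_i\Delta),\qquad S_1=\frac1{\sqrt I}\sum_iE_is,\qquad S_2=\frac1{\sqrt I}\sum_i\{s(W_i)-E_is\}.
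$$

Then $\sqrt I(\tau-\widetilde\tau)=R-\xi$, where $\xi$ depends only on the observed data and external randomization.

First take $h=0$. Given the data, the summands of $(R,S_2)$ are independent and centered. Their conditional covariance matrix converges in probability, by the law of large numbers within each sequence. The conditional Lindeberg sum has expectation tending to zero, by square integrability. Thus, conditionally on the data and in probability, $(R,S_2)$ converges to a centered normal law with

$$
\operatorname{var}R=v_1,\qquad \operatorname{cov}(R,S_2)=b,\qquad \operatorname{var}S_2=E_Qs^2-\iota .
$$

Also $S_1$ converges to $N(0,\iota)$. Allow $\xi$ to take values in $[-\infty,\infty]$. Along a subsequence, $(\xi,S_1,R,S_2)$ converges jointly, and in the limit $(R,S_2)$ is independent of $(\xi,S_1)$.

The log likelihood ratio of $h$ against $0$ is

$$
h(S_1+S_2)-\tfrac12h^2E_Qs^2+o_{\mathbb P}(1).
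$$

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $h$ is the limit under $0$ tilted by the exponential of the limiting log likelihood ratio. Under it, $R\sim N(hb,v_1)$ is independent of $(\xi,S_1)$. The likelihood of $(\xi,S_1)$ is $\exp(hS_1-h^2\iota/2)$.

The event $\{|R-\xi|\le L/2\}$ is closed. By (B1) and the portmanteau theorem, it has probability at least $1-\alpha$ in the limit for every $h$.

**Step 3: averaging.** In the limiting problem, let $h\sim N(0,B^2)$. Given $(\xi,S_1)$, $h$ is normal with variance $(\iota+B^{-2})^{-1}$. Hence $R$ is conditionally normal with variance

$$
v=v_1+\frac{b^2}{\iota+B^{-2}} .
$$

Coverage $1-\alpha$ requires $L\ge2z_\alpha\sqrt v$. By (B2) and (B3), $v\ge\mathcal E(p)-\nu_Q-\epsilon-B^{-2}$. Let $B\to\infty$, $\epsilon\to0$ and $\nu_Q\to\underline\nu$.

**Part (b).** Let $\mu$ be the mean of $P$, let $c=c_-$, and let $\Sigma_*$ be a completion attaining $\underline\nu$. Take $\lambda$ from (A1), so that $\lambda'c=\ell_-$ and $\lambda_a'\Sigma_a^{-1}\lambda_a\le1$ on each window. Put $k=\Sigma_*c$ and $m=\ell_-\lambda-k$.

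Draw $h\sim N(0,B^2)$, and then draw the $W_i$ independently from $N(\mu+hm/\sqrt I,\Sigma_*)$. These populations converge in probability to a member of $\mathcal Q(P)$, so (B1) applies.

The assignment probabilities depend only on observed data. They therefore cancel from the posterior distribution, which is the same as if the realized assignment had been fixed in advance. With realized sequence shares $\widehat p_a$, write $[x,y]=\sum_a\widehat p_a\,x_a'\Sigma_a^{-1}y_a$.

Gaussian conditioning shows that $\sqrt I\tau$ has a normal posterior with variance $v=v_1+b^2/(\iota+B^{-2})$, where

$$
v_1=\underline\nu-[k,k],\qquad b=c'm-[k,m],\qquad \iota=[m,m].
$$

We have $c'm=\ell_-^2-\underline\nu$ and $[k+m,k+m]\le\ell_-^2$. By (B2), for every realized assignment,

$$
v\ge\underline\nu+2c'm-[k+m,k+m]-B^{-2}\ge\ell_-^2-\underline\nu-B^{-2}.
$$

Since $\ell_-^2=\overline\nu$, applying (B1) and letting $B\to\infty$ proves the claim. ∎

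## Appendix C: Proof of Theorem 3

**Part (a).** Convergence of the populations implies $\max_i\|W_i\|^2/I\to0$. Under this condition, the sequence means are jointly asymptotically normal and the sample covariance matrices are consistent (Li and Ding, 2017, Theorem 5 and Proposition 3).

For each $\epsilon>0$, with probability tending to one,

$$
(1-\epsilon)\Sigma_a\preceq\widehat\Sigma_a\preceq(1+\epsilon)\Sigma_a\quad\text{for all }a .
$$

Hence $\widehat{\mathcal E}\to\mathcal E_{\rm lin}(p)$ and $\widehat\ell_+\to\ell_+$. Theorem 1(a) gives $\widehat V\to V_{\rm lin}(p)$.

This limit is positive. By Lemma A(i) there is a positive definite completion, in which the unobserved entry $\operatorname{cov}\{T_1(1),T_1(0)\}$ can be perturbed. So $V_{\rm lin}(p)\ge\overline\nu_{\rm lin}-\underline\nu_{\rm lin}>0$.

The quadratic objective for linear paths is strictly convex, so the coefficients of $\widehat g$ converge to those of its minimizer $g^*$. In $\widehat\tau(\widehat g)-\widehat\tau(g^*)$, each coefficient error multiplies a difference between the means of the same variable in two adjacent sequences. These differences are $O_{\mathbb P}(I^{-1/2})$. Therefore

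$$
\sqrt I\{\widehat\tau(\widehat g)-\tau\}\ \xrightarrow{d}\ N\big(0,\ \mathcal E_{\rm lin}(p)-\nu\big).
$$

The limiting variance is at most $V_{\rm lin}(p)$, which proves coverage.

**Part (b), step 1: duality.** Call a tuple $q=(q_a)$ of continuous window functions a *certificate* if $\sum_aq_a\le\Delta^2$ on $\mathcal K$. The laws $G$ on $\mathcal K$ form a weakly compact convex set. Sion's (1958) minimax theorem, with $q$ ranging over all continuous tuples, gives

$$
\begin{aligned}
\inf_{Q\in\mathcal Q(P)}E_Q\Delta^2
&=\min_G\sup_q\Big\{E_G\Big(\Delta^2-\sum_aq_a\Big)+\sum_aE_Pq_a\Big\}\\
&=\sup_q\Big\{\min_{\mathcal K}\Big(\Delta^2-\sum_aq_a\Big)+\sum_aE_Pq_a\Big\}.
\end{aligned}
$$

Adding the inner minimum to $q_1$ turns $q$ into a certificate. The last expression is thus the supremum of $\sum_aE_Pq_a$ over certificates.

For a pair $\pi=(g,q)$ of a continuous path and a certificate, define

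$$
D(\pi,G)=\sum_a\frac{I}{I^a}\operatorname{var}_G f_a-\sum_aE_Gq_a+\Big(\sum_aE_Gf_a\Big)^2 .
$$

For every law $G$ on $\mathcal K$,

$$
D(\pi,G)\ge\sum_a\frac I{I^a}\operatorname{var}_Gf_a-\operatorname{var}_G\Delta . \tag{C1}
$$

Choose a sequence $\pi_1,\pi_2,\dots$ that is dense among all pairs in the supremum norm. The mean of $\Delta$ is constant on $\mathcal Q(P)$, and continuous functions are dense in $L^2$. Hence, for every $P$,

$$
\inf_n\lim_{I\to\infty}D(\pi_n,P)=V(p). \tag{C2}
$$

**Step 2: construction.** Select $\lfloor I^{1/3}\rfloor$ pilot clusters at random from each sequence. Consider the pairs $\pi_n$ with $n\le\log I$ whose functions $f_a,q_a$ are bounded by $\log I$. Estimate $D$ for each pair, using the pilot clusters of sequence $a$ for moments of window $a$. Let $\widehat\pi$ minimize this estimate.

With $\widehat\pi$ fixed, compute $\widehat\tau$ and an estimate $\widehat D$ from the remaining clusters. Report

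$$
\widehat\tau\pm z_\alpha\big\{(\widehat D_++I^{-1/8})/I\big\}^{1/2}.
$$

**Step 3: coverage.** All orders below are uniform over populations in $\mathcal K$. Let $P_I$ be the empirical law of the population.

Given the pilot, the remaining clusters form a completely randomized experiment. Their empirical law is within total variation $O(I^{-2/3})$ of $P_I$. Their average effect $\tau'$ therefore satisfies $\sqrt I|\tau'-\tau|=O(I^{-1/6})$.

Let $v$ be the conditional variance of the centered variable $\sqrt I(\widehat\tau-\tau')$. By (2), (C1) and Chebyshev's inequality,

$$
v\le D(\widehat\pi,P_I)+O(I^{-2/3}\log^2I),\qquad \widehat D=D(\widehat\pi,P_I)+O_{\mathbb P}(I^{-1/2}\log^2I). \tag{C3}
$$

With probability tending to one, $\sqrt I$ times the half-width is therefore at least $z_\alpha(v+I^{-1/8}/2)^{1/2}$. The shift $O(I^{-1/6})$ is a vanishing fraction of this quantity.

If $v\le I^{-1/7}$, Chebyshev's inequality gives coverage tending to one. Otherwise we use Bolthausen's (1984) theorem. For a doubly centered $n\times n$ array $(c_{ik})$ and a uniform permutation, it bounds the Kolmogorov distance from normality of the standardized permutation sum by a constant times $\sum_{i,k}|c_{ik}|^3/(nv^{3/2})$, where $v$ is the variance of the sum.

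Here the entries are $O(I^{-1/2}\log I)$, so the bound is $O(I^{-2/7}\log^3I)$. In both cases, coverage is at least $1-\alpha-o(1)$.

**Step 4: length.** Each sequence's pilot is a simple random sample from the population. By Chebyshev's inequality and a union bound over at most $\log I$ pairs, all pilot estimates are within $o_{\mathbb P}(1)$ of $D(\pi_n,P_I)$. For every fixed $n$, (C3) then gives

$$
\widehat D\le D(\pi_n,P_I)+o_{\mathbb P}(1).
$$

If $P_I$ converges to a member of $\mathcal Q(P)$, then $D(\pi_n,P_I)-D(\pi_n,P)\to0$. By (C2), $\widehat D\le V(p)+o_{\mathbb P}(1)$, which proves the length claim. ∎

## References

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42, 850–871.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. Preprint.

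Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 66, 379–386.

Borcea, C. and Streinu, I. (2011). Extremal reaches in polynomial time. *Proceedings of the 27th Symposium on Computational Geometry*.

Chen, X. and Li, F. (2025a). Model-assisted analysis of covariance estimators for stepped wedge cluster randomized experiments. *Scandinavian Journal of Statistics*. arXiv:2306.11267.

Chen, X. and Li, F. (2025b). Model-assisted inference for dynamic causal effects in staggered rollout cluster randomized experiments. arXiv:2502.10939.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23, 255–262.

Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. Preprint.

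Grone, R., Johnson, C. R., Sá, E. M. and Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications* 58, 109–124.

Harshaw, C., Middleton, J. A. and Sävje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Hussey, M. A. and Hughes, J. P. (2007). Design and analysis of stepped wedge cluster randomized trials. *Contemporary Clinical Trials* 28, 182–191.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association* 112, 1759–1769.

Lyu, L. and Wang, B. (2026). Improving precision in stepped-wedge designs with machine learning and quadratic inference functions. arXiv:2602.10348.

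Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science* 5 (1990), 465–472.

Park, B. and Wager, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Robins, J. M. (1988). Confidence intervals for causal parameters. *Statistics in Medicine* 7, 773–785.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Roth, J. and Sant'Anna, P. H. C. (2023). Efficient estimation for staggered rollout designs. *Journal of Political Economy Microeconomics* 1, 669–709.

Sagnol, G. (2011). Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *Journal of Statistical Planning and Inference* 141, 1684–1708.

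Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Tsirelson, B. S. (1980). Quantum generalizations of Bell's inequality. *Letters in Mathematical Physics* 4, 93–100.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and its Applications* 7, 147–163.
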